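\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Pigeonhole Proof of the Statistical Difference between Single-Layer Learning and Hierarchical Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A wide neural network can generalize better when more of its weights are trained. Watanabe recently made this precise for a three-layer network with $M$ inputs, $H$ hidden units, and $N$ outputs that learns from $n$ samples of pure noise. The Bayes generalization error is asymptotically $HN/(2n)$ if the input-to-hidden weights are frozen, and at most $\alpha(M)H^{M/(M+1)}N^{1/(M+1)}/n$ if they are learned.

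We give a short proof of this theorem. The upper bound comes from one use of the pigeonhole principle and one count of lattice points, and it has a smaller constant for every $M$. From singular learning theory we take only the existence of a limit. An appendix justifies the passage from compact parameter sets to the Gaussian prior, a step that the original proof leaves implicit.
\end{abstract}

\section{Introduction}

The learning curve of a statistical model records how fast its predictions improve with the sample size $n$. For a regular model, the Bayes generalization error is asymptotically the number of parameters divided by $2n$. Layered neural networks are not regular, and singular learning theory shows that the coefficient of $1/n$ is then a birational invariant, the real log canonical threshold \cite{Watanabe2001,Watanabe2009}. For three-layer networks, this invariant has been computed in special cases \cite{Aoyagi2005}. It has also been bounded from above, by estimating a Gram determinant \cite{Watanabe2001ieee} and by successive changes of coordinates \cite{Aoyagi2013,Kurumadani2026}.

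These results bear on the question whether a wide network gains anything by learning its features. In function approximation, the gain has been known since Barron \cite{Barron1993}. Watanabe \cite{Watanabe2026} showed that there is also a gain in statistical estimation. When the true regression function is zero, the error grows linearly in the width if the features are frozen, and sublinearly if they are learned. His proof of the second statement has four stages. It expresses the error by the real log canonical threshold, quotes a min-max bound for the threshold from \cite{Watanabe2001ieee}, estimates the combinatorial ``growing index'' in that bound, and analyzes the min-max problem asymptotically.

In this paper, we replace the last three stages by a direct argument. If the input-to-hidden weights are small, then the Taylor coefficients of the network take few values after rounding. Hence many choices of the output weights give nearly the same function, and their differences give nearly the zero function. This is the argument familiar from Dirichlet's approximation theorem and Siegel's lemma. Together with Jensen's inequality, it bounds the cumulative generalization error. Of the first stage, we need only the fact that $n$ times the error converges.

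\section{Free Energy and Two Generalization Errors}

In this section, we define the two learning methods and state the one result that we quote from learning theory.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent random variables in $\RR^M\times\RR^N$ with density $q(x)q(y|x)$. For a conditional density $p$, put $K(q\|p)=\EE_{X,Y}[\log(q(Y|X)/p(Y|X))]$. For a model $p(y|x,w)$, put
\[
K(w)=K(q\|p(\cdot|\cdot,w)),\qquad
\ell_n(w)=\prod_{i=1}^n\frac{p(Y_i|X_i,w)}{q(Y_i|X_i)}.
\]
A prior $\psi$ determines $Z_n=\int\ell_n(w)\,\psi(dw)$, a predictive density, and a generalization error,
\[
p_\psi(y|x)=\frac1{Z_n}\int p(y|x,w)\ell_n(w)\,\psi(dw),
\qquad
G(n;\psi)=\EE[K(q\|p_\psi)].
\]
Let $w=(a,b)$ and $\varphi(w)=\varphi_1(a)\varphi_2(b)$. Single-layer learning draws $b$ from $\varphi_2$ and freezes it, while hierarchical learning estimates all of $w$. Their errors are
\[
G_1(n)=\EE_b[G(n;\varphi_1\otimes\delta_b)],\qquad G_2(n)=G(n;\varphi).
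\]

By definition, $G(k;\psi)=\EE[\log(Z_k/Z_{k+1})]$, so the errors add up to the normalized free energy $-\EE[\log Z_n]$. Restrict the integral $Z_n$ to a set $B$ with $\psi(B)>0$. Since $\EE[\log\ell_n(w)]=-nK(w)$, Jensen's inequality gives the classical bound (see \cite{Barron1998})
\begin{equation}\label{eq:jensen}
\sum_{k=0}^{n-1}G(k;\psi)=-\EE[\log Z_n]\le-\log\psi(B)+n\sup_{w\in B}K(w).
\end{equation}
To pass from this sum to its terms, we use the following special case of \cite[Theorem 1(3)]{Watanabe2010}.

\begin{theorem}[Watanabe]\label{thm:limit}
Let $\psi$ have a smooth positive density on a compact cube $W$ that contains a zero of $K$. Suppose that $w\mapsto\log(q(y|x)/p(y|x,w))$ extends to an $L^6(q)$-valued holomorphic function on a complex neighborhood of $W$, where its modulus is bounded by a function $U(x,y)$ with
\[
\EE[U(X,Y)^6]<\infty,\qquad
\iint U(x,y)^2\sup_{w\in W}p(y|x,w)\,q(x)\,dx\,dy<\infty.
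\]
Then $nG(n;\psi)$ converges as $n\to\infty$.
\end{theorem}

\section{Main Result}

From now on, the setting is that of \cite{Watanabe2026}. The input $X$ is uniform on $[-1,1]^M$, and $Y$ is an independent standard normal vector in $\RR^N$. The model $p(y|x,w)$ is the normal density with identity covariance and mean
\[
f_w(x)=\sum_{h=1}^Ha_h\tanh(b_h\cdot x),\qquad a_h\in\RR^N,\quad b_h\in\RR^M.
\]
The priors $\varphi_1$ and $\varphi_2$ are standard normal on $\RR^{HN}$ and $\RR^{HM}$. Thus $K(w)=\frac12\EE\|f_w(X)\|^2$.

For $\beta\in\ZZ_{\ge0}^M$, write $|\beta|=\beta_1+\cdots+\beta_M$. For an integer $L\ge1$, put
\[
d_L=\sum_{|\beta|<L,\ |\beta|\ \mathrm{odd}}(L-|\beta|),
\qquad
\Lambda_L=\frac{HM+Nd_L}{2L}.
\]
Sections \ref{section:single} and \ref{section:hierarchical} prove the following theorem.

\begin{theorem}\label{thm:main}
For all positive integers $M,N,H,L$, as $n\to\infty$,
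\begin{align}
G_1(n)&=\frac{HN}{2n}+o\left(\frac1n\right),\label{eq:G1}\\
G_2(n)&\le\frac{\Lambda_L}{n}+o\left(\frac1n\right).\label{eq:G2L}
\end{align}
If $H$ is sufficiently large in terms of $M$ and $N$, then
\begin{equation}\label{eq:G2}
G_2(n)\le\alpha(M)\frac{H^{\frac M{M+1}}N^{\frac1{M+1}}}{n}+o\left(\frac1n\right),
\qquad
\alpha(M)=\frac M2\left(\frac2{(M-1)!}\right)^{\frac1{M+1}}.
\end{equation}
\end{theorem}

Equations (\ref{eq:G1}) and (\ref{eq:G2}) are the main theorem of \cite[Theorem 2]{Watanabe2026}, where the order of the limits is written as $M,N\ll H\ll n$. Our proof shows that $\alpha(M)$ may be replaced by any number larger than
\[
\alpha_*(M)=\frac{M+1}{2}\left(\frac1{2(M+1)!}\right)^{\frac1{M+1}}.
\]
This is an improvement for every $M$, because
\begin{equation}\label{eq:ratio}
\left(\frac{\alpha(M)}{\alpha_*(M)}\right)^{M+1}
=\frac{4M^2}{(1+1/M)^M}>\frac4e>1.
\end{equation}

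\section{Single-Layer Learning}\label{section:single}

In this section, we prove eq.(\ref{eq:G1}). We compute the predictive density as in \cite{Watanabe2026}. We then take the limit by the standard leave-one-out symmetry of linear regression, which needs no control of small eigenvalues.

Let $u=(\tanh(b_h\cdot X))_{h=1}^H$, and define $u_i$ in the same way from $X_i$. Put
\[
J_n=I+\sum_{i=1}^nu_iu_i^T,\qquad V_j=u^TJ_n^{-j}u,
\]
so that $0\le V_2\le V_1\le H$. For frozen $b$, the model is a Gaussian linear regression. Its predictive density at $X$ is normal, with mean $m=\sum_i(u_i^TJ_n^{-1}u)Y_i$ and covariance $(1+V_1)I$. The average of $\|m\|^2$ over the $Y_i$ is $N(V_1-V_2)$. The formula for the divergence between two normal laws therefore gives
\[
G_1(n)=\frac N2\EE[g_n],\qquad
g_n=\log(1+V_1)-\frac{V_2}{1+V_1}\in[0,V_1].
\]

The matrix $\Sigma=\EE_X[uu^T]$ is invertible whenever the numbers $|b_{h,1}|$ are distinct and nonzero, hence for almost every $b$. Indeed, in a nontrivial linear combination of the functions $t\mapsto\tanh(b_{h,1}t)$, the complex poles nearest to the origin belong to a single term and cannot cancel. Since $J_n/n\to\Sigma$ almost surely, both $ng_n$ and
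\[
\xi_n=(n+1)\frac{V_1}{1+V_1}=(n+1)\,u^T(J_n+uu^T)^{-1}u
\]
converge almost surely to $\xi=u^T\Sigma^{-1}u$, whose mean is $H$. As $u,u_1,\ldots,u_n$ are exchangeable, bounded convergence gives
\[
\EE[\xi_n]=\EE[\tr(I-J_{n+1}^{-1})]\to H=\EE[\xi].
\]
Finally, $0\le ng_n\le(1+H)\xi_n$. The generalized dominated convergence theorem yields $n\EE[g_n]\to H$, which is eq.(\ref{eq:G1}).

\section{Hierarchical Learning}\label{section:hierarchical}

In this section, we prove eqs.(\ref{eq:G2L}) and (\ref{eq:G2}). The letters $c$ and $C$ denote positive constants that depend only on $M,N,H,L$ and may change at each occurrence.

\subsection{Lower bound of the prior mass}

\begin{lemma}\label{lem:volume}
For $0<s\le1$,
\[
\vol\{w:\|w\|_\infty\le1,\ K(w)\le Cs^{2L}\}\ge c\,s^{HM+Nd_L}.
\]
\end{lemma}

\begin{proof}
Fix $b$ with $\|b\|_\infty\le s$. Since $\tanh$ is odd, Taylor's theorem gives, for $\|a\|_\infty\le1$ and $x\in[-1,1]^M$,
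\[
\Bigl\|f_w(x)-\sum_{|\beta|<L,\ |\beta|\ \mathrm{odd}}T_\beta(a)x^\beta\Bigr\|\le Cs^L,
\]
where $T_\beta(a)\in\RR^N$ is linear in $a$ and $\|T_\beta(a)\|_\infty\le Cs^{|\beta|}$.

For $a\in[0,1]^{HN}$, round each coordinate of each $T_\beta(a)$ down to a multiple of $s^L$. A coordinate of $T_\beta(a)$ has at most $Cs^{-(L-|\beta|)}$ rounded values, so there are at most $Cs^{-Nd_L}$ outcomes in all. One outcome is therefore shared by a set $A$ of volume at least $cs^{Nd_L}$.

Choose $a'\in A$. By linearity, every $a\in A-a'$ satisfies $\|a\|_\infty\le1$ and $\|T_\beta(a)\|_\infty\le s^L$ for all $\beta$, and hence $K(a,b)\le Cs^{2L}$. Integration over $b\in[-s,s]^{HM}$ completes the proof.
\end{proof}

\subsection{An upper bound of the generalization error}

For an integer $R\ge1$, let $G_2^R(n)$ be the error for the prior $\varphi$ conditioned on the cube $\|w\|_\infty\le R$. Apply eq.(\ref{eq:jensen}) to the set in Lemma \ref{lem:volume} with $s=n^{-1/(2L)}$. The result is
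\begin{equation}\label{eq:sum}
\sum_{k=0}^{n-1}G_2^R(k)\le\Lambda_L\log n+C.
\end{equation}

Theorem \ref{thm:limit} applies to this cube. We have $K(0)=0$, and the log density ratio $\frac12f_w(x)\cdot f_w(x)-y\cdot f_w(x)$ is holomorphic for $\|\operatorname{Im}w\|_\infty<1/M$. On bounded parts of this region it is $O(1+\|y\|)$, and on the cube $p(y|x,w)=O(e^{-\|y\|^2/4})$.

Hence $nG_2^R(n)$ has a limit $\lambda_R$. The left side of eq.(\ref{eq:sum}) is then $\lambda_R\log n+o(\log n)$, so $\lambda_R\le\Lambda_L$. By Lemma \ref{lem:tail} in the appendix, $nG_2(n)\le nG_2^R(n)+Ce^{-cR^2}$. Letting first $n$ and then $R$ tend to infinity proves eq.(\ref{eq:G2L}).

It remains to choose $L$. The number $d_L$ counts the points $(\beta,k)\in\ZZ_{\ge0}^{M+1}$ with $|\beta|$ odd and $|\beta|+k<L$. Adding $1$ to $\beta_1$ produces $d_L$ further points, with $|\beta|$ even. All these points satisfy $|\beta|+k\le L$, so
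\[
2d_L\le\binom{L+M+1}{M+1}\le\frac{(L+M+1)^{M+1}}{(M+1)!}.
\]
For large $H$, take
\[
L=\lfloor L_0\rfloor-M-1,\qquad L_0=\left(\frac{2(M+1)!\,H}{N}\right)^{\frac1{M+1}}.
\]
Then $Nd_L\le H$, and therefore
\[
\Lambda_L\le\frac{(M+1)H}{2L}=\frac{L_0}{L}\,\alpha_*(M)H^{\frac M{M+1}}N^{\frac1{M+1}}.
\]
Since $L_0/L\to1$ as $H\to\infty$, eq.(\ref{eq:G2}) follows from eq.(\ref{eq:ratio}). This proves Theorem \ref{thm:main}.

\vskip3mm\noindent
{\bf Example.} Let $M=N=1$ and $L=2k+1$. Then $d_L=k^2+k$ and $\Lambda_L=(H+k^2+k)/(4k+2)$. For $k=\lfloor\sqrt H\rfloor$, this is the exact real log canonical threshold found in \cite{Aoyagi2005}, so the pigeonhole argument loses nothing in this case.

\section{Discussion}

Three points deserve comment.

First, the quantity $\Lambda_L$ is not new. What we contribute is its derivation and its evaluation. The min-max bound of \cite{Watanabe2001ieee}, as quoted in \cite{Watanabe2026}, can be rewritten as
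\[
\Lambda=\inf_{0<t<1}\Bigl\{HMt+\frac N2\sum_{|\beta|\ \mathrm{odd}}(1-2t|\beta|)_+\Bigr\}.
\]
The function in braces is piecewise linear, with corners at $t=1/(2L)$ for odd $L$, and it equals $\Lambda_L$ at $t=1/(2L)$. Hence $\Lambda=\min_L\Lambda_L$. The same expression occurs in \cite{Aoyagi2013,Kurumadani2026}. In \cite{Kurumadani2026}, it is reached by checking a rank condition on the Taylor coefficients and transforming to normal crossing form. The pigeonhole principle works whatever the rank is, which is why Lemma \ref{lem:volume} needs neither determinants nor changes of coordinates.

Second, Theorem \ref{thm:limit} rests on resolution of singularities, but it supplies no information about the size of the error. The original proof uses it in the stronger form that identifies the limit. Without Theorem \ref{thm:limit} and without the appendix, eq.(\ref{eq:jensen}) and Lemma \ref{lem:volume} already give
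\[
\sum_{k=0}^{n-1}G_2(k)\le\Lambda_L\log n+C
\]
for the Gaussian prior and every $n\ge1$.

Third, since $\Lambda=\min_L\Lambda_L$, eq.(\ref{eq:G2L}) implies eq.(\ref{eq:G2}) for every triple $(M,N,H)$ for which the route through $\Lambda$ does. The width must nevertheless be large. For $M=N=100$ and $H=10000$, one finds $\Lambda=\Lambda_3=170000$. This is well below $HN/2=500000$, but the illustrative value $13737$ in \cite{Watanabe2026}, obtained by inserting these numbers into eq.(\ref{eq:G2}), follows from neither proof.

\section{Conclusion}

We have reproved Watanabe's comparison of single-layer and hierarchical learning, with a smaller constant. The advantage of hierarchical learning comes from a balance of two volumes. Shrinking the input-to-hidden weights to size $s$ costs a factor $s^{HM}$, and cancelling the Taylor coefficients of degree below $L$ costs a factor $s^{Nd_L}$. Since $d_L$ grows like $L^{M+1}$, the best choice of $L$ gives the exponent $M/(M+1)$.

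\appendix
\section{Tails of the Gaussian Prior}

The general theory assumes a compact parameter set, whereas here both the support of the prior and the zero set of $K$ are unbounded. In \cite{Watanabe2026}, the theory is applied to the Gaussian prior directly. A reader who grants that step can omit this appendix. We justify the reduction to cubes by the testing method for posterior contraction \cite{Ghosal2000}. Constants now depend only on $M,N,H$.

\begin{lemma}\label{lem:tail}
For all integers $n,R\ge1$, we have $G_2(n)\le G_2^R(n)+Ce^{-cR^2}/n$.
\end{lemma}

\begin{proof}
Let $\Pi(dw)=Z_n^{-1}\ell_n(w)\varphi(w)\,dw$ be the posterior. The predictive density is a mixture of the one for the cube and of the densities $p(y|x,w)$ with $w$ outside the cube. By convexity of the divergence,
\[
G_2(n)\le G_2^R(n)+\EE\int_{\|w\|_\infty>R}K(w)\,\Pi(dw).
\]
For an integer $r\ge1$, put
\[
\rho(w)=\max\{\|w\|_\infty,(nK(w))^{\frac1{2M+4}}\},\quad
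A_r=\{r<\rho\le2r\},\quad B=\{\rho\le1\}.
\]
The sets $A_r$ with $r=R,2R,4R,\ldots$ cover the outside of the cube, and $nK\le(2r)^{2M+4}$ on $A_r$. It therefore suffices to show
\begin{equation}\label{eq:shell}
\EE[\Pi(A_r)]\le Ce^{-cr^2}.
\end{equation}

\emph{Step 1: volume and evidence.}
Substituting $x\mapsto sx$ shows that $K(ta,sb)\le t^2s^{-M}K(a,b)$ for $0<s\le1$. With $s=1/(2r)$ and $t=s^{2M+2}$, the map $(a,b)\mapsto(ta,sb)$ thus sends $A_r$ into $B$. On $B$, the functions $f_w$ are uniformly bounded, so
\[
\EE[1/\ell_n(w)]=\bigl(\EE\,e^{\|f_w(X)\|^2}\bigr)^n\le(1+CK(w))^n\le C.
\]
Using $Z_n\ge c\int_B\ell_n(w)\,dw$ and the convexity of $z\mapsto1/z$, we obtain
\begin{equation}\label{eq:evidence}
\vol(A_r)\le Cr^C\vol(B),\qquad \EE[1/Z_n]\le C/\vol(B).
\end{equation}

\emph{Step 2: local averages detect $f_w$.}
Let $v(t)=\sum_h\theta_h\tanh(\mu_ht+\gamma_h)$ on $[0,1]$, with $|\mu_h|\le1$, and let $P(t)=\prod_h\cosh(\mu_ht+\gamma_h)$. Then $g=Pv$ is an exponential sum and solves
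\[
\prod_{\sigma\in\{-1,1\}^H}\Bigl(\frac d{dt}-\sigma\cdot\mu\Bigr)g=0.
\]
Every solution satisfies $\|g'\|_2\le C\|g\|_2$, because the ratio of these $L^2$ norms is continuous on the compact set of all $\mu\in[-1,1]^H$ and all unit vectors of initial data. Since $|P'|\le HP$ and hence $e^{-H}\le P/P(0)\le e^H$, it follows that $\|v'\|_2\le C\|v\|_2$.

Now let $\|b\|_\infty\le r$. Applying this bound on axis-parallel segments of length $1/r$ and integrating gives $\|\nabla f_w\|_2\le Cr\|f_w\|_2$. Cut $[-1,1]^M$ into $(\kappa r)^M$ equal cubes $Q$, where $\kappa$ is a large integer constant. By Poincar\'e's inequality, replacing $f_w$ by its average on each $Q$ changes it by at most $\frac12\|f_w\|_2$ in $L^2$. So, for some cube $Q$ and some output coordinate $j$,
\begin{equation}\label{eq:detect}
|\EE[f_w^j(X)1_Q(X)]|\ge cr^{-M}\sqrt{K(w)}.
\end{equation}

\emph{Step 3: a test.}
Let $\Omega$ be the event that all the statistics
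\[
S_{Q,j}=n^{-1/2}\sum_{i=1}^nY_i^j1_Q(X_i)
\]
lie in $[-r,r]$. Given the inputs, each is centered normal with variance at most $1$, so $\PP(\Omega^c)\le Cr^Me^{-r^2/2}$. Write $\PP_w$ for the law of the sample under $q(x)p(y|x,w)$. We claim that
\begin{equation}\label{eq:test}
\PP_w(\Omega)\varphi(w)\le Ce^{-cr^2}\qquad(w\in A_r).
\end{equation}
If $\|w\|_\infty>r$, the factor $\varphi(w)$ is small enough. Otherwise $nK(w)>r^{2M+4}$, and by eq.(\ref{eq:detect}) some $S_{Q,j}$ has a $\PP_w$-mean of modulus at least $cr^2$. As $|f_w^j|\le Hr$, Hoeffding's lemma shows that this statistic is sub-Gaussian about its mean with variance parameter $1+H^2r^2$. Thus
\[
\PP_w(\Omega)\le\exp\Bigl(-\frac{(cr^2-r)_+^2}{2+2H^2r^2}\Bigr),
\]
which proves eq.(\ref{eq:test}).

Finally, $\Pi(A_r)\le1_{\Omega^c}+1_\Omega\Pi(A_r)^{1/2}$ and $\EE[1_\Omega\ell_n(w)]=\PP_w(\Omega)$. By the Cauchy--Schwarz inequality and eqs.(\ref{eq:evidence}) and (\ref{eq:test}),
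\[
\EE[\Pi(A_r)]\le\PP(\Omega^c)+
\Bigl(\EE[1/Z_n]\int_{A_r}\PP_w(\Omega)\varphi(w)\,dw\Bigr)^{1/2}
\le Cr^Ce^{-cr^2}.
\]
This gives eq.(\ref{eq:shell}) after decreasing $c$.
\end{proof}

\end{document}
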